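\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}
\title[On the entropy of random Fibonacci sequences]
{On the entropy of random Fibonacci sequences with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bercu and Gamboa introduced the random Binomial-Fibonacci sequences and suggested using them to generate cryptographic keys. We show that the $n$th term, which has of order $n$ digits, has Shannon entropy $O(n^a)$ for some $a<1$, and $O(\log^2 n)$ in the Bernoulli case. We then ask how far the model must be changed to reach entropy of order $n$. For the recurrence $X_n=X_{n-1}+X_{n-1-D_n}$ with independent and identically distributed delays such that $\dP(D=0)>0$, we prove that linear entropy requires
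$$\dE[\min(D,n)]\geq(1-o(1))\log^* n\,\log\log^* n,$$
where $\log^*$ is the iterated logarithm. The constant $1$ is optimal. For an explicit family of laws with $\dE[\min(D,n)]\sim\kappa\log^* n\,\log\log^* n$, the entropy is linear if and only if $\kappa>1$.
\end{abstract}

\maketitle

\section{Introduction and Motivation}

Since the work of Viswanath \cite{VIS}, random Fibonacci sequences have mostly been studied through their rate of growth. Bercu and Gamboa \cite{BG} recently proposed a variant in which one adds to the current term a term chosen among the last $N+1$ according to a Binomial law. They proved a law of large numbers and a central limit theorem for $\log X_n$. For $N=1$, they also obtained explicit constants and a large deviation principle. One of their motivations was to use $X_n$ as a random key, and they suggested extending the study to unbounded delays, such as Geometric ones.

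These limit theorems describe the size of $X_n$. A key must also be hard to guess, which depends on the law of the integer $X_n$ itself. Our first goal is to show that the models of \cite{BG} fail this test: the Shannon entropy of $X_n$ is negligible compared with its number of digits. The cause is the regeneration that makes them tractable. It splits $X_n$ into a product of small factors, and a product does not remember the order of its factors.

Our second and main goal is to find out how much the law of the delay $D$ must be changed to restore linear entropy, when doubling steps remain allowed. No law with finite mean will do, and an infinite mean is not enough either. We prove that the truncated mean $\dE[\min(D,n)]$ must grow at least like $\log^* n\,\log\log^* n$. Here $\log^* n$ is the number of times the logarithm must be applied to $n$ to get a number at most $1$. We then construct laws which show that this bound is sharp, including its constant. The construction needs an arithmetic argument, since we must prove that the factors of $X_n$ can essentially be recovered from their product.

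The sequences considered here are random star addition chains in the sense of Brauer \cite{BRA}. Herbaut {\it et al.} \cite{HLMTV} analyzed the size and distribution of the keys produced by random Euclidean chains. Bonner \cite{BON} studied the moments of the Ulam--Kac adder, the star chain in which the added term is uniform over the whole past. De Koninck, Doyon and Verreault \cite{DDV} counted short addition chains as well as the distinct integers that they reach. We are not aware of earlier estimates of the entropy of $X_n$ for independent and identically distributed delays.

Several of our tools come from earlier work. Regeneration after a run of doublings, and the splitting into Fibonacci numbers when $N=1$, appear in \cite{BG}. The renewal structure for unbounded delays is of the type used by Comets, Fern\'andez and Ferrari \cite{CFF}, and is related to the skeleton points of random directed graphs \cite{DFK}. Our arithmetic lemma rests on the idea of Gallagher's larger sieve \cite{GAL}.

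Section 2 defines the sequences and their decomposition into blocks. Section 3 states the results, and Section 4 lists some open questions. The proofs occupy three appendices.

\section{Random Fibonacci sequences with delays}

\begin{defi}
Let $D$ be a random variable with values in $\{0,1,2,\ldots\}$, let $p_j=\dP(D=j)$, and let $(D_n)$ be independent copies of $D$. The random Fibonacci sequence with delay $D$ is given by $X_0=1$ and, for $n\geq1$,
\begin{equation}
\label{REC}
X_n=X_{n-1}+X_{(n-1-D_n)\vee0}.
\end{equation}
Its truncated mean delay is $m(n)=\dE[D\wedge n]$.
\end{defi}

We always assume that $p_0>0$, so that doubling steps occur. For $N\geq1$ and $0<p<1$, the Binomial-Fibonacci sequence $\cB\cF(N,p)$ of \cite{BG} is the case where $N-D$ has the Binomial $\cB(N,p)$ law, except that the first $N$ delays are frozen at $1$ and the index is shifted by one.

It is convenient to read \eqref{REC} on a directed graph with vertices $0,\ldots,n$. Each {\it site} $t\in\{1,\ldots,n\}$ carries an edge from $t-1$ to $t$, and an {\it arc} with delay $D_t$ from $(t-1-D_t)\vee0$ to $t$. Then $X_n$ is the number of paths from $0$ to $n$. An arc {\it covers} the vertices strictly between its endpoints, and a {\it cut} is a vertex covered by no arc. Thus $x\geq1$ is a cut if and only if $D_{x+j}<j$ for all $1\leq j\leq n-x$.

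A word $w=(w_1,\ldots,w_\ell)$ of length $|w|=\ell$ is {\it admissible} if $0\leq w_t<t$ for all $t$. Its {\it weight} is $\pi(w)=p_{w_1}\cdots p_{w_\ell}$. Its {\it value} $Z(w)\leq2^\ell$ is the term $X_\ell$ produced by the delays $w_1,\ldots,w_\ell$. A {\it block} is a nonempty admissible word whose graph has no cut other than $0$ and $\ell$. Every admissible word is a concatenation of blocks in a unique way, and
\begin{equation}
\label{MULT}
Z(ww')=Z(w)Z(w')
\end{equation}
for admissible $w$ and $w'$. The admissible words of length $\ell$ have total weight
$$u_\ell=\prod_{j=0}^{\ell-1}\dP(D\leq j),$$
which is nonincreasing in $\ell$.

We write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms, and refer to \cite{CT} for their standard properties. Gibbs' inequality, applied with the law $6/(\pi k)^2$, gives for every random positive integer $Y$
\begin{equation}
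\label{GIBBS}
H(Y)\leq2\dE[\log Y]+1.
\end{equation}

Finally, we need a smooth version of $\log^*$. Let $s(x)=x$ on $[0,1]$ and $s(x)=1+s(\log x)$ for $x>1$. The function $s$ is increasing, concave and continuously differentiable, and $0\leq s(x)-\log^*x\leq1$. Moreover,
$$s'(x)=\frac{1}{x\,\log x\,\log\log x\cdots},$$
where the product runs over those iterates that exceed $1$.

\section{Main results}

We begin with the sequences of \cite{BG}.

\begin{thm}
\label{T-BF}
Let $(X_n)$ be a $\cB\cF(N,p)$ sequence with $N\geq1$ and $0<p<1$. There exists $a<1$, depending on $N$ and $p$, such that $H(X_n)=O(n^a)$. If $N=1$, then $H(X_n)=O(\log^2n)$.
\end{thm}

\noindent{\bf Proof.} See Appendix A. \qed

\begin{rem}
Let $0<\delta<1$. At most $\exp(H(X_n)/\delta)$ integers have probability at least $\exp(-H(X_n)/\delta)$. By Markov's inequality, $X_n$ is one of them with probability at least $1-\delta$. A Bernoulli-Fibonacci key is therefore found with probability $0.99$ in $n^{O(\log n)}$ guesses, although it is exponentially large.
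\end{rem}

The next theorem is a lower bound on the delays of any sequence with linear entropy. It requires no regularity of the law of $D$.

\begin{thm}
\label{T-LOW}
Let $(X_n)$ be a random Fibonacci sequence with delay $D$, where $p_0>0$, and let $0<\kappa<1$. Along any sequence of integers $n\to\infty$ for which $m(n)\leq\kappa\log^*n\,\log\log^*n$, we have
\begin{equation}
\label{QUANT}
H(X_n)\leq n\,(\log^*n)^{-(1-\kappa)/2+o(1)}.
\end{equation}
Consequently,
$$\liminf_{n\to\infty}\frac{H(X_n)}{n}>0\quad\Longrightarrow\quad
\liminf_{n\to\infty}\frac{m(n)}{\log^*n\,\log\log^*n}\geq1.$$
\end{thm}

\noindent{\bf Proof.} See Appendix B. \qed

\medskip
In particular, $H(X_n)=o(n)$ whenever $p_0>0$ and $\dE[D]<\infty$, which includes Geometric delays. Our last theorem shows that the constant $1$ cannot be increased.

\begin{thm}
\label{T-SHARP}
Let $\kappa>0$. Let $(X_n)$ be a random Fibonacci sequence with delay $D$, where $p_j>0$ for all $j\geq0$ and, for all large $j$,
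\begin{equation}
\label{LAW}
p_j=\frac{\kappa\,s'(j)\log s(j)}{j}=\frac{\kappa\log s(j)}{j^2\,\log j\,\log\log j\cdots}.
\end{equation}
Then $m(n)\sim\kappa\log^*n\,\log\log^*n$, and
$$\lim_{n\to\infty}\frac{H(X_n)}{n}=0\quad\text{if }\kappa\leq1,\qquad\qquad
\liminf_{n\to\infty}\frac{H(X_n)}{n}>0\quad\text{if }\kappa>1.$$
\end{thm}

\noindent{\bf Proof.} See Appendix C. \qed

\begin{rem}
Only the tail of the law is prescribed in \eqref{LAW}. Every Binomial or Geometric delay law is therefore arbitrarily close, in total variation, to a law for which $X_n$ has linear entropy.
\end{rem}

\begin{rem}
Here is an informal explanation of the threshold. The blocks lying side by side under an arc of length $L$ matter only through the product of their values. If they are much shorter than $\log L$, the same values recur many times and almost all their randomness is lost. If they are somewhat longer than every power of $\log L$, they can be recognized by their large prime factors. The information at a site thus survives when the lengths of the arcs above it never jump by a whole exponential. Under \eqref{LAW}, about $\kappa\log k$ of these arcs have a length $L$ with $\log^*L=k$. There is none with probability about $k^{-\kappa}$, which is summable exactly when $\kappa>1$.
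\end{rem}

\section{Further questions}

Theorem \ref{T-SHARP} concerns one family of laws, and we do not have a criterion for linear entropy that is valid for every law with $p_0>0$. The case $p_0=0$ is not covered by our results. For $\kappa>1$, we do not know whether $H(X_n)/n$ converges. Our lower bound on this ratio is not numerically useful, and linear Shannon entropy does not by itself make a key secure. It would be interesting to know whether, for $\kappa>1$ and some $c>0$, every list of $e^{cn}$ guesses misses $X_n$ with probability tending to one.

\section*{Appendix A}
\begin{center}
{\small PROOF OF THE BOUND FOR BINOMIAL-FIBONACCI SEQUENCES}
\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

The integer $X_n$ is the value of the admissible word $(D_t\wedge(t-1))_{t\leq n}$. Since all delays are at most $N$, a vertex followed by $N$ zero delays is a cut. Disjoint runs of delays are independent. Hence there are $c,C>0$ such that, for every $b\geq1$, each site belongs to a block longer than $b$ with probability at most $Ce^{-cb}$.

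Using \eqref{MULT}, write $X_n=YY'$, where $Y$ is the product of the values of the blocks of length at most $b$. Then $\dE[\log Y']\leq Cne^{-cb}$. If such short blocks can take $v(b)$ different values, then $Y$ takes at most $(n+1)^{v(b)}$ values. By \eqref{GIBBS},
$$H(X_n)\leq v(b)\log(n+1)+2Cne^{-cb}+1.$$
In general $v(b)\leq2^b$, and $b=\lfloor\frac12\log_2n\rfloor$ gives the first claim. If $N=1$, the only blocks are the words $(0,1,\ldots,1)$. Then $v(b)\leq b$, and $b=\lceil c^{-1}\log n\rceil$ gives the second claim. \qed

\section*{Appendix B}
\begin{center}
{\small PROOF OF THE LOWER BOUND ON THE DELAYS}
\end{center}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

Let $K=\log^*n$. Throughout this appendix, $n$ is large in terms of $p_0$ and satisfies $m(n)\leq K^2$. The letter $C$ denotes absolute constants. Replacing $D$ by $D\wedge n$ does not change $X_n$, so we may assume that $\dE[D]=m(n)$.

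We first choose scales. Let $\Lambda=\lceil\exp(K^3)\rceil$, and call an integer $\ell$ {\it quiet} if $\ell\,\dP(D>\ell)\leq\Lambda^{-2}$. Since $\sum_i2^i\dP(D>2^i)\leq2\dE[D]$, at most $2K^2\Lambda^2$ powers of two are not quiet. So every interval $[x,x^2]$ with $x\geq\exp(\Lambda^3)$ contains a quiet integer. Choose quiet integers
$$\ell_0\in\big[e^{\Lambda^3},e^{2\Lambda^3}\big],\qquad \ell_{k+1}\in\big[e^{\ell_k^2},e^{2\ell_k^2}\big],$$
and let $J$ be the largest index with $\ell_J\leq\sqrt n$. For large $x$, we have $s(x^3)-s(x)\leq\log3/\log\log x$. It follows that
\begin{equation}
\label{SCALES}
s(\ell_0)=\log^*K+O(1),\qquad 1\leq s(\ell_{k+1})-s(\ell_k)\leq1+K^{-3},
\end{equation}
and hence $K-O(\log^*K)\leq J\leq K$. Put
$$\Delta_k=\dE\big[D\,\mathbf 1_{\{\ell_k<D\leq\ell_{k+1}\}}\big],\qquad S_n=\sum_{k=0}^{J-1}e^{-\Delta_k}\leq K.$$

A {\it $k$-cut} is a vertex covered by no arc with delay at most $\ell_k$. A {\it $k$-cell} is an interval $[x,y]$ between two consecutive $k$-cuts, and its sites are $x+1,\ldots,y$. Any two cells are either nested or have no site in common. For $k<J$, a $k$-cell $[x,y]$ is {\it removable} if
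\begin{enumerate}
\item[(i)] $y-x\leq2\Lambda\ell_k$;
\item[(ii)] no arc with delay larger than $\ell_k$ has an endpoint in $[x,y]$;
\item[(iii)] no arc with delay in $(\ell_k,\ell_{k+1}]$ covers $[x,y]$.
\end{enumerate}
A site {\it survives} if it belongs to no removable cell.

\begin{lem}
\label{L-SURV}
Each site $t\in[n^{3/4},n-n^{3/4}]$ survives with probability at most $3/S_n$.
\end{lem}

\begin{proof}
Fix $k<J$ and write $\ell=\ell_k$. The window $[t-\Lambda\ell,t+\Lambda\ell]$ is contained in $[1,n]$. A vertex $z$ is a $k$-cut as soon as $D_{z+j}<j$ for $1\leq j\leq\ell$. This event has probability $u_\ell\geq\exp(-K^2/p_0)$, and such events are independent for vertices spaced $\ell$ apart. The $k$-cell of $t$ therefore lies in the window, except with probability at most $2(1-u_\ell)^\Lambda$. The expected number of endpoints in the window of arcs with delay larger than $\ell$ is at most $2(2\Lambda\ell+1)\dP(D>\ell)\leq6/\Lambda$. Hence, with probability $1-o(1/K)$, the $k$-cell of $t$ satisfies (i) and (ii) for every $k<J$.

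Let $E_k$ be the event that no arc with delay in $(\ell_k,\ell_{k+1}]$ covers $t$. It implies (iii) for the $k$-cell of $t$. We have
$$\dP(E_k)=\prod_{j=1}^{n-t}(1-a_{k,j}),\qquad a_{k,j}=\dP(D\geq j,\ \ell_k<D\leq\ell_{k+1}).$$
Since $\sum_ja_{k,j}\leq\Delta_k\leq K^2$ and $a_{k,j}\leq K^2/\ell_0$, we get $\dP(E_k)\geq e^{-\Delta_k}/2$. For $k\neq k'$,
$$\dP(E_k\cap E_{k'})=\prod_{j=1}^{n-t}(1-a_{k,j}-a_{k',j})\leq\dP(E_k)\dP(E_{k'}).$$
So the number of events $E_k$ that occur has variance at most its mean. By Chebyshev's inequality, it vanishes with probability at most $2/S_n$. The lemma follows because $S_n\leq K$.
\end{proof}

\begin{lem}
\label{L-CODE}
We have
$$H(X_n)\leq Cn\Big(\frac{\dE[\log^2(3+D\wedge n)]}{S_n}\Big)^{1/2}.$$
\end{lem}

\begin{proof}
Let $[x,y]$ be a removable $k$-cell. By (ii), every arc that ends in $(x,y]$ or starts in $[x,y)$ has both endpoints in $[x,y]$. A path from $0$ to $n$ therefore either runs through the cell from $x$ to $y$, or uses an arc that covers $[x,y]$. By (iii), such an arc has delay larger than $\ell_{k+1}$. The number of paths from $x$ to $y$, which we call the value of the cell, is at most $2^{2\Lambda\ell_k}$.

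Consider the maximal removable cells, and assign to each a type $k$ for which it is a removable $k$-cell. Put two cells of type $k$ in the same class if no endpoint of an arc with delay larger than $\ell_{k+1}$ lies between them. If there are $N_k$ such arcs, there are at most $2N_k+1$ classes of type $k$. The cells of one class are covered by the same arcs, so a path runs through all of them or none. Consequently, $X_n$ is unchanged by the following operation. In each class, replace one cell by a bundle of parallel edges, their number being the product of the values in the class, and contract each of the other cells to a point.

We encode the reduced graph from left to right, using a prefix code that spends $O(\log(3+j))$ bits on an integer $j\geq0$. For a surviving site $t$, we record its delay in the reduced graph, which is at most $D_t$. For a bundle, we record its type $k$ and, for each integer up to $2^{2\Lambda\ell_k}$, the number of cells of the class with that value. A bounded number of extra bits per entry indicates its kind and whether the list has ended. This prefix code determines $X_n$, so its expected length is at least $H(X_n)$.

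By Lemma \ref{L-SURV} and the Cauchy--Schwarz inequality, the surviving sites cost on average at most
$$C\,\dE[\log^2(3+D)]^{1/2}\big(nS_n^{-1/2}+n^{3/4}\big).$$
A class of type $k$ with $r$ cells costs at most $C2^{2\Lambda\ell_k}\sqrt r$. There are at most $n$ cells, so all classes of type $k$ together cost at most $C2^{2\Lambda\ell_k}\sqrt{n(2N_k+1)}$. Since $\dE[N_k]\leq nK^2/\ell_{k+1}$ and $\ell_{k+1}\leq n$, the mean of this cost is at most
$$CnK\,2^{2\Lambda\ell_k}e^{-\ell_k^2/2}\leq Cne^{-\ell_k}.$$
The sum over $k$ is $o(n/K)$, and the lemma follows from $S_n\leq K$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T-LOW}.}
Suppose that $m(n)\leq\kappa K\log K$. Since $\sum_{k<J}\Delta_k\leq m(n)$, convexity gives
$$S_n\geq J\exp(-m(n)/J)\geq K^{1-\kappa-o(1)}.$$
The function $\log^2(3+x)$ is concave on $[0,\infty)$, so $\dE[\log^2(3+D\wedge n)]\leq\log^2(3+K^2)$. Now \eqref{QUANT} follows from Lemma \ref{L-CODE}. The last assertion follows by contraposition. \qed

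\section*{Appendix C}
\begin{center}
{\small PROOF OF THE PHASE TRANSITION}
\end{center}
\setcounter{section}{3}\setcounter{equation}{0}\setcounter{lem}{0}

The law of $D$ is now fixed as in Theorem \ref{T-SHARP}, and constants may depend on it. We write $\eps_n$ for any quantity that is $O((\log^*n)^{-A})$ for every $A$, uniformly in the other variables. In particular, $\eps_\ell$ is of the form $\eps_n$ when $\ell\geq\log n$.

\subsection*{Estimates on the law}
Let $\nu(x)=\dE[D\,\mathbf 1_{\{D\leq x\}}]$. The function $s'(x)\log s(x)$ is eventually decreasing and is $O(1/(x\sqrt{\log x}))$. Comparison with an integral gives a constant $c_1$ such that
\begin{equation}
\label{NU}
\nu(x)=\kappa\int_1^{s(x)}\log\sigma\,d\sigma+c_1+O(1/x).
\end{equation}
Also, $m(n)-\nu(n)=n\dP(D>n)=O(1/\sqrt{\log n})$. This proves the asserted equivalent of $m(n)$. Since $m(n)=\sum_{j<n}\dP(D>j)$ and $\dP(D>j)=O(1/j)$, there is a constant $c_2$ such that
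\begin{equation}
\label{UN}
u_n=\exp(-\nu(n)+c_2+\eps_n).
\end{equation}
In particular, $1/u_n=O(\log\log n)$. Next, applying the definition of $s$ three times shows that, for large $x$,
\begin{equation}
\label{SLOW}
s\big(\exp(\log^3x)\big)-s(x)\leq\frac{\log3}{\log\log\log x}.
\end{equation}
So $\nu$ varies only by $\eps_x$ on $[x,\exp(\log^3x)]$, and
\begin{equation}
\label{RATIO}
u_n/u_r=1-\eps_n\qquad\text{for }n^{1/3}\leq r\leq n.
\end{equation}
Finally, $s'(x)\geq x^{-2}$ for $x\geq1$, so $p_j\geq c(j+1)^{-3}$ for all $j$ and some $c>0$.

\subsection*{The case $\kappa\leq1$}
We use the notation of Appendix B. By \eqref{SCALES} and \eqref{NU}, uniformly for $k<J$,
$$\Delta_k\leq\log\big(k+O(\log^*K)\big)+o(1).$$
Since $J\sim K$, this gives $S_n\to\infty$. As $\dE[\log^2(3+D)]$ is finite, Lemma \ref{L-CODE} yields $H(X_n)=o(n)$.

\medskip
From now on, $\kappa>1$. Let $W_n$ be the value of a random admissible word $w$ of length $n$, drawn with probability $\pi(w)/u_n$, and let $h(n)=H(W_n)$. We shall prove that $h(n)/n$ is bounded away from zero by means of a recursive inequality.

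\subsection*{Cuts and short blocks}

\begin{lem}
\label{L-CUT}
In the graph of $D_1,\ldots,D_n$, any given set of $L\geq n/10$ consecutive vertices of $[1,n]$ contains a cut with probability $1-\eps_n$.
\end{lem}

\begin{proof}
The expected number of cuts in the set is at least $Lu_n$. The event that its last cut is $z$ depends only on $D_{z+1},\ldots,D_n$. Given this event, a vertex $z-j\geq1$ is a cut with probability $u_j$. The probability in question is therefore at least
$$\frac{Lu_n}{\sum_{j<L}u_j}\geq\frac{Lu_n}{\sqrt n+1+Lu_{\lceil\sqrt n\rceil}},$$
which is $1-\eps_n$ by \eqref{RATIO}.
\end{proof}

\begin{lem}
\label{L-SHORT}
Let $|b|_0$ be the number of zeros in a block $b$. Then, summing over blocks,
$$\sum_{|b|\leq r}|b|\,\pi(b)\geq\frac{1-\eps_r}{u_r}\qquad\text{and}\qquad
\sum_{|b|\leq r}|b|_0\,\pi(b)\geq\frac{(1-\eps_r)p_0}{u_r}.$$
\end{lem}

\begin{proof}
Consider the graph of $D_1,\ldots,D_{3r}$. Apply Lemma \ref{L-CUT} to the $\lfloor r/2\rfloor$ vertices ending at $r-1$ and to the $\lfloor r/2\rfloor$ vertices starting at $r$. With probability $1-\eps_r$, there are consecutive cuts $1\leq x<r\leq y$ with $y-x\leq r$. The same holds conditionally on $D_r=0$, because setting a delay to zero destroys no cut. For a given block $b$ with $|b|\leq r$ and a given $j\leq|b|$, the probability that this happens with $(D_{x+1},\ldots,D_y)=b$ and $r-x=j$ is at most $\pi(b)u_{3r-y}\leq\pi(b)u_r$. Summing over all pairs $(b,j)$ gives the first bound. Summing over those with $b_j=0$ gives the second.
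\end{proof}

\subsection*{Recovering a factor from a product}
The next lemma is our version of the larger sieve.

\begin{lem}
\label{L-SIEVE}
Let $U$ and $U'$ be independent with the same law on $\{1,\ldots,V\}$. For all positive integers $A,\beta,M$,
$$\dE\big[\log\gcd(AUU'+\beta,M)\big]\leq\log\beta+2\log V+2\,\dP(U=U')\log M.$$
\end{lem}

\begin{proof}
The left-hand side is the sum of $\dP(q^a\mid AUU'+\beta)\log q$ over the prime powers $q^a$ dividing $M$. Those that divide $\beta$ contribute at most $\log\beta$.

Let now $a>v$, where $v$ is the $q$-adic valuation of $\beta$. If $q^a$ divides $Auu'+\beta$, then $Auu'$ has valuation $v$, so $Au'$ has valuation at most $v$. For fixed $u'$, all the solutions $u$ therefore lie in a single class modulo $q^{a-v}$. Put $f(u)=\dP(U\equiv u\bmod q^{a-v})$. Given $U'$, the probability that $(U,U')$ is a solution with $f(U)\leq f(U')$ is at most $f(U')$. By symmetry,
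$$\dP(q^a\mid AUU'+\beta)\leq2\dE[f(U')]=2\,\dP(q^{a-v}\mid U-U').$$
These prime powers thus contribute at most $2\dE[\log\gcd(U-U',M)]$. This last gcd equals $M$ if $U=U'$, and is at most $V$ otherwise.
\end{proof}

For an integer $\ell$, we put
$$y_\ell=\exp\big(\sqrt{\log\ell}\,\big),\qquad R_\ell=\exp\big(\sqrt{y_\ell}\,\big).$$

\begin{lem}
\label{L-GCD}
For all large $\ell$, and all positive integers $\alpha,\beta,M$ with $\alpha,\beta\leq2^{3\sqrt\ell}$ and $\log M\leq R_\ell^2$,
$$\dE\big[\log\gcd(\alpha W_\ell+\beta,M)\big]\leq\ell^{2/3}.$$
\end{lem}

\begin{proof}
Write $y=y_\ell$ and $k=\lceil\sqrt y\,\rceil$. An odd prime $q\leq y$ is produced by the binary method: for each binary digit after the first, double the current term, and then add $X_0=1$ if the digit is $1$. The last step adds $X_0$, so the corresponding word $b_q$ is a block. It has value $q$, length at most $2\log_2y$, and weight at least $\exp(-O(\log y\log\log y))=\ell^{-o(1)}$. By Chebyshev's lower bound for the number of primes, there is a set $\cP$ of at least $y^{4/5}$ odd primes $q\leq y$ whose blocks $b_q$ all have the same length. Let $\omega=\ell^{-o(1)}$ be the smallest weight of these blocks.

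Let $\Phi(z)=\sum_b\pi(b)z^{|b|}$, summed over all blocks. Unique decomposition into blocks gives $\sum_nu_nz^n=1/(1-\Phi(z))$ for $0<z<1$. Since $\sum_nu_n=\infty$, we get $\Phi(1)=1$, so $\pi$ is a probability law on blocks. Concatenate independent blocks with this law, and let $\cR$ be the event that one of them ends at $\ell$. Then $\dP(\cR)=u_\ell$ and, given $\cR$, the value of the first $\ell$ letters has the law of $W_\ell$. For $q\in\cP$, mark each occurrence of $b_q$ independently with probability $\omega/\pi(b_q)$.

Let $\tau$ be the length of a random block. Decomposing according to the last block boundary in $[0,\ell]$ gives $\sum_{j=0}^\ell u_{\ell-j}\dP(\tau>j)=1$. Hence $\dE[\tau\wedge\ell]\leq1/u_\ell$. By Markov's inequality, the first $\lfloor\sqrt\ell\rfloor$ blocks have total length at least $\ell$ with probability at most $1/(\sqrt\ell\,u_\ell)$. By Chebyshev's inequality, fewer than $2k$ of them are marked with probability at most $\ell^{-1/2+o(1)}$. Consequently, given $\cR$, the first $\ell$ letters contain at least $2k$ marked blocks, except with probability at most $\ell^{-1/2+o(1)}$. As $\alpha W_\ell+\beta\leq2^{2\ell}$, the exceptional event contributes at most $\ell^{1/2+o(1)}$ to the expectation.

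Now condition on the positions of the marked blocks and on all the unmarked blocks. These data determine whether $\cR$ and the exceptional event occur. The values of the marked blocks remain independent and uniform on $\cP$. Condition also on all of these values but the first $2k$. Outside the exceptional event, we then have $\alpha W_\ell=AUU'$. Here $A$ is fixed, and $U$ and $U'$ are independent products of $k$ independent uniform elements of $\cP$. By unique factorization,
$$\dP(U=U')\leq k!\,|\cP|^{-k}\leq y^{-k/4}\leq R_\ell^{-2}.$$
Lemma \ref{L-SIEVE} bounds the conditional expectation by $\log\beta+2k\log y+2=O(\sqrt\ell)$.
\end{proof}

\begin{lem}
\label{L-INFO}
Let $\ell$ be large, let $1\leq\alpha,\beta\leq2^{3\sqrt\ell}$ be integers, and put $B=\alpha W_\ell+\beta$. Let $Y$ be any random positive multiple of $B$ such that $Y\leq2^n$, where $\log n\leq y_\ell^{1/4}$. Then
$$I(B;Y)\geq\max\big(1,\ h(\ell)-\ell\,y_\ell^{-1/5}\big).$$
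\end{lem}

\begin{proof}
Let $B'$ have the law of $B$ and be independent of $Y$. The letters of the word defining $W_\ell$ are independent, each is zero with probability at least $p_0$, and each zero doubles the value. Hence $\log B'\geq p_0\ell/4$ with probability $1-o(1)$. On the other hand, Lemma \ref{L-GCD}, applied conditionally on $Y$, gives $\dE[\log\gcd(B',Y)]\leq\ell^{2/3}$. So $B'$ divides $Y$ with probability $o(1)$, whereas $B$ always does. The data processing inequality for relative entropy gives
$$I(B;Y)\geq-\log\dP(B'\text{ divides }Y)\geq1.$$

For the second bound, let $M$ be the product of $q^{2\ell}$ over the primes $q\leq R_\ell$. Then $\log M\leq R_\ell^2$. Since $B\leq2^{2\ell}$, the integer $B_0=\gcd(B,M)$ is the part of $B$ made of primes at most $R_\ell$. By \eqref{GIBBS} and Lemma \ref{L-GCD}, $H(B_0)\leq2\ell^{2/3}+1$. The quotient $B/B_0$ is a product of at most $2\ell/\sqrt{y_\ell}$ primes, each of which is among the at most $n$ prime divisors of $Y$. Therefore
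$$H(B\mid Y)\leq2\ell^{2/3}+1+\frac{2\ell\log(n+1)}{\sqrt{y_\ell}}\leq\ell\,y_\ell^{-1/5}.$$
It remains to note that $H(B)=h(\ell)$.
\end{proof}

\subsection*{The recursive inequality}
Put $\lambda_n=\exp((\log\log n)^3)$.

\begin{lem}
\label{L-REC}
For all large $n$,
$$\frac{h(n)}{n}\geq(1-\eps_n)\sum_{\lambda_n\leq d\leq\sqrt n}p_d\,\frac{u_n}{u_d}\,
\min_{d-2\sqrt d\leq\ell<d}\ \max\big(1,\ h(\ell)-\ell\,y_\ell^{-1/5}\big).$$
\end{lem}

\begin{proof}
We single out the blocks that consist of one long arc above an arbitrary admissible word, with a short piece at each end. A {\it frame} is a tuple $F=(d,a,i,b,j)$, where $\lambda_n\leq d\leq\sqrt n$, the blocks $a$ and $b$ have length at most $\sqrt d$, the vertex $i$ satisfies $0\leq i<|a|$, and $b_j=0$. Put
$$\ell=\ell(F)=d+1+i-j-|a|,$$
so that $d-2\sqrt d\leq\ell<d$. For an admissible word $v$ of length $\ell$, let $F(v)$ be the word $avb$ in which the $j$th letter of $b$ is changed from $0$ to $d$. The new arc goes from the vertex $i$ to the vertex $|a|+\ell+j$. It covers $|a|,\ldots,|a|+\ell$, and the arc it replaces covered nothing. So $F(v)$ is a block, of length at most $2d$. Its unique largest letter is $d$, and resetting this letter to zero gives back $avb$. Hence $F(v)$ determines both $F$ and $v$.

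A path through $F(v)$ either uses the new arc or passes through both $|a|$ and $|a|+\ell$. Therefore
$$Z(F(v))=\alpha_FZ(v)+\beta_F,\qquad \pi(F(v))=\frac{p_d}{p_0}\,\pi(a)\pi(v)\pi(b),$$
where the positive integers $\alpha_F,\beta_F\leq2^{|a|+|b|}\leq2^{3\sqrt\ell}$ depend only on $F$.

Decompose the random word defining $W_n$ into blocks. Condition on the list of these blocks, in which every block of the form $F(v)$ is recorded only by its frame. Since weights are multiplicative, the hidden words $v$ are conditionally independent, with laws $\pi(v)/u_{\ell(F)}$. The values $B_1,B_2,\ldots$ of the framed blocks are thus conditionally independent divisors of $W_n$. Under the conditional law,
$$H(W_n)\geq I(B_1,B_2,\ldots;W_n)\geq\sum_k I(B_k;W_n).$$
Lemma \ref{L-INFO} applies to each term, because $\ell\geq\lambda_n/2$ implies $\log n\leq y_\ell^{1/4}$. Conditioning reduces entropy on average. It therefore suffices to show that the expected number of framed blocks with a given $d$ is at least $(1-\eps_n)np_du_n/u_d$.

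A given block $w$ with $|w|\leq2d$ occurs in the decomposition, starting at the vertex $x\leq n-|w|$, with probability
$$u_x\,\pi(w)\,u_{n-x-|w|}/u_n\geq\pi(w)u_n.$$
Sum this over $x$, over $v$, and over $(a,i,b,j)$. Since $u_\ell\geq u_d$, Lemma \ref{L-SHORT} with $r=\lfloor\sqrt d\rfloor$ gives the lower bound
$$(n-2d)\,u_n\,\frac{p_d}{p_0}\,u_d\sum_{|a|\leq r}|a|\pi(a)\sum_{|b|\leq r}|b|_0\pi(b)
\geq(1-\eps_n)\,np_d\,\frac{u_nu_d}{u_r^2}.$$
We conclude by \eqref{RATIO}, which gives $u_d/u_r=1-\eps_n$.
\end{proof}

\subsection*{The case $\kappa>1$}
Let $g(n)=h(n)/n$. We use Lemma \ref{L-REC} twice. First, keep only the term $d=\lceil\lambda_n\rceil$ and the lower bound $1$. Since $p_d\geq c(d+1)^{-3}$ and $1/u_n=O(\log\log n)$, we obtain $g(n)\geq\lambda_n^{-4}$ for large $n$. As $\lambda_\ell^4\,y_\ell^{-1/5}=\eps_\ell$, this turns the additive loss into a relative one:
$$h(\ell)-\ell\,y_\ell^{-1/5}\geq(1-\eps_\ell)h(\ell).$$
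Next, put
$$\gamma_d=e^{\nu(d)-\nu(n)}-e^{\nu(d-1)-\nu(n)}\leq d\,p_d\,e^{\nu(d)-\nu(n)}.$$
A second use of Lemma \ref{L-REC}, together with \eqref{UN}, gives
\begin{equation}
\label{GREC}
g(n)\geq(1-\eps_n)\sum_{\lambda_n\leq d\leq\sqrt n}\gamma_d\min_{d/2\leq\ell\leq d}g(\ell).
\end{equation}

Write $\sigma=s(n)$. By \eqref{SLOW}, $s(\sqrt n)=\sigma-\eps_n$ and $s(\lambda_n)=\sigma-1+\eps_n$. Hence \eqref{NU} gives $\nu(n)-\nu(\sqrt n)=\eps_n$ and $\nu(n)-\nu(\lambda_n)\geq\kappa\log(\sigma-1)-\eps_n$. Define $x_n\in[\lambda_n,\sqrt n]$ by $s(x_n)=\sigma-1/\log\sigma$, so that $\nu(n)-\nu(x_n)\leq\kappa+\eps_n$. The sums of the $\gamma_d$ telescope, and for large $n$ we get
\begin{equation}
\label{MASS}
\sum_{\lambda_n\leq d\leq\sqrt n}\gamma_d\geq1-2\sigma^{-\kappa},\qquad
\sum_{\lambda_n\leq d\leq x_n}\gamma_d\geq\frac{e^{-\kappa}}{2}.
\end{equation}

Let $\eta=(\kappa-1)/2>0$ and $\psi(x)=1+s(x)^{-\eta}$. This function is decreasing, and $\psi(x_n)\geq\psi(n)+\eta\sigma^{-1-\eta}/\log\sigma$ by the convexity of $\sigma\mapsto\sigma^{-\eta}$. By \eqref{MASS},
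$$(1-\eps_n)\sum_{\lambda_n\leq d\leq\sqrt n}\gamma_d\,\psi(d)
\geq\psi(n)+\frac{\eta e^{-\kappa}}{2\sigma^{1+\eta}\log\sigma}-O(\sigma^{-\kappa}).$$
Since $1+\eta<\kappa$, there is $n_0$ such that, for all $n>n_0$, the right-hand side is at least $\psi(n)$ and \eqref{GREC} holds.

For $\ell\geq2$, we have $g(\ell)>0$, because $W_\ell$ takes each of the values $2^\ell$ and $3\cdot2^{\ell-2}$ with positive probability. Choose $c_0>0$ such that $g\geq c_0\psi$ on $\{2,\ldots,n_0\}$. By \eqref{GREC} and induction, $g(n)\geq c_0\psi(n)\geq c_0$ for all $n\geq2$.

Finally, we return to $X_n$. Let $T$ be the first positive cut in the graph of $D_1,\ldots,D_n$. The event $\{T=x\}$ is the intersection of an event that depends on $D_1,\ldots,D_x$ with the event that $(D_{x+1},\ldots,D_n)$ is admissible. Given $T=x$ and $D_1,\ldots,D_x$, the ratio $X_n/X_x$ thus has the law of $W_{n-x}$. By Lemma \ref{L-CUT}, $\dP(T\leq n/2)\to1$. Therefore
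$$H(X_n)\geq\dE[h(n-T)]\geq(1-o(1))\,\frac{c_0n}{2},$$
and Theorem \ref{T-SHARP} is proved. \qed

\end{document}
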